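# Self-calibrating priors exist when Nature forgets

Claude

*Autonomous unpublished manuscript*

SUMMARY

Must a forecaster toss coins in order to be calibrated? Every deterministic forecaster, and so every Bayesian, is miscalibrated on some sequence, and the usual remedy is to randomise. We show that the coins are unnecessary whenever early outcomes cannot be recovered from later ones. Suppose there are $K$ states, and let $\alpha$ be the limit, as $m$ grows, of the best probability of guessing the first $m$ outcomes from all those that follow. We construct a single prior whose expected calibration score, under every law for the data, is asymptotically at most $(1-1/K)\alpha$. For no value of $\alpha$ can a deterministic forecaster guarantee less. In particular, the prior is calibrated in probability under every nonatomic law with trivial tail, and on every fixed sequence recorded with independent errors at a rate in $(0,\frac12]$. For independent errors we give a necessary and sufficient condition for almost sure calibration. For two states, a known horizon and sufficiently fast forgetting, a deterministic forecaster also attains the optimal error exponent of randomised forecasters.

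*Some key words:* Brier score; Calibration; Elimination of randomisation; Latin square; Prequential forecasting; Tail field.

## 1. INTRODUCTION

A forecaster is calibrated if it rains on about a fraction $p$ of the days for which he announces probability $p$. Dawid (1982) proved that a Bayesian expects to be calibrated. Oakes (1985) replied that no prior can justify this confidence on all sequences: Nature need only arrange, each day, for the state that was thought least likely. Foster & Vohra (1998) escaped the objection by letting the forecaster randomise. Their forecaster is calibrated whatever the data, but his announcements are no longer conditional probabilities, given past outcomes, under one fixed prior.

Subsequent work has largely accepted this choice. One may keep the test and randomise, and then ask for more checking rules (Sandroni, Smorodinsky & Vohra, 2003) or for the best rate (Qiao & Valiant, 2021; Dagan et al., 2025; Noarov, 2026). Or one may keep the forecaster deterministic and smooth the test (Kakade & Foster, 2008; Foster & Hart, 2021). A third course is to keep both and restrict the law of the data. This is familiar when the law can be learned, as a stationary ergodic law can (Algoet, 1994). Foster & Vohra mention this course and set it aside, citing the concern of Dawid (1985) that the forecasts may be hard or impossible to compute.

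An example suggests that learning is not the issue. Take a published forecasting rule and a rain gauge that errs independently on one day in a hundred. A first adversary fixes the true weather in advance, with full knowledge of the rule. A second watches the gauge, works out each forecast, and sends the less likely weather. The two records are equally noisy, and no regularity constrains the first adversary. The second defeats every deterministic rule. We shall exhibit a rule that the first cannot defeat. The difference is that the first adversary's later outcomes say nothing about which early readings were wrong.

This paper shows that the difference can be measured exactly. Let $\alpha_m$ be the best probability of guessing the first $m$ outcomes from all later ones, and let $\alpha=\lim\alpha_m$. Theorem 1 gives one prior on sequences of $K$ states such that, under every law,

$$\limsup_{T\to\infty}E(C_T)\leqslant(1-1/K)\,\alpha ,$$

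where $C_T$ is the unsmoothed calibration score. For fixed $K$ its forecasts take polynomial time. Proposition 1 shows that the bound is the best possible. At $\alpha=1$ it is Oakes's lower bound, and at $\alpha=0$ it gives calibration in probability with no randomisation. Stationarity, a positive entropy rate and knowledge of how fast $\alpha_m$ falls are all unnecessary. Theorem 2 settles almost sure calibration under independent recording errors. Theorem 3 shows, for two states and a known horizon $T$, that determinism costs nothing in the exponent of the error if $\alpha_m$ reaches $T^{-2}$ within $T^{o(1)}$ days.

Using the data in place of a coin is an old idea. Dvoretzky, Wald & Wolfowitz (1951) eliminate randomisation for finitely many specified nonatomic distributions, and Goldreich & Wigderson (2002) draw an algorithm's random bits from its input. Noarov & Roth (2026) derandomise calibrated predictors learned from a random sample. Our family of laws is too large for one to extract even a single nearly fair bit; this follows from Santha & Vazirani (1986) by reversing time. Instead, as in algorithms driven by weak random sources (Vazirani & Vazirani, 1985), we arrange that very few seeds are bad. Each possible beginning of the sequence selects a different forecaster. This turns into an inequality the remark of Schervish (1985) that discrediting many forecasters at once is harder than discrediting one.

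## 2. NOTATION AND DEFINITIONS

There are $K\geqslant2$ states, represented by the unit vectors $e_1,\ldots,e_K$, and $\Delta$ is their convex hull. Put $\kappa=1-1/K$. The outcome on day $t$ is $X_t$. We write $X^m=(X_1,\ldots,X_m)$ and $X_{>m}=(X_{m+1},X_{m+2},\ldots)$. Norms are Euclidean unless marked, and $c$ denotes a constant that depends only on $K$ and may change from line to line.

A deterministic forecaster is a function $f_t=F(X^{t-1})\in\Delta$. If every forecast has positive coordinates, then

$$Q(X^T)=\prod_{t\leqslant T}\langle f_t,X_t\rangle$$

defines a prior of full support whose predictive probabilities are the $f_t$.

For a finite set $I$ of days, let $N_I(p)$ be the number of $t\in I$ with $f_t=p$, and put

$$B_I(p)=\sum_{t\in I:\,f_t=p}(X_t-p),\qquad \Gamma(I)=\sum_{p:\,N_I(p)>0}\frac{\|B_I(p)\|^2}{N_I(p)} .$$

The calibration score is $C_T=\Gamma(\{1,\ldots,T\})/T$. When $K=2$ this is twice the score of Foster & Vohra (1998), who count only one coordinate. Clearly $\Gamma(I)\leqslant2|I|$. For disjoint $I$ and $J$, the Cauchy–Schwarz inequality gives

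$$\Gamma(I\cup J)\leqslant\Gamma(I)+\Gamma(J). \tag{1}$$

DEFINITION (*Forgetfulness*). *For a law $P$ of the outcome sequence, let*

$$\alpha_m(P)=\sup_g P\{g(X_{>m})=X^m\}=E\Big\{\max_w P(X^m=w\mid X_{>m})\Big\},$$

*with $\alpha_0=1$, and let $\alpha(P)=\lim_m\alpha_m(P)$. The law is forgetful if $\alpha(P)=0$.*

The limit exists because

$$\alpha_{m-1}/K\leqslant\alpha_m\leqslant\alpha_{m-1}. \tag{2}$$

For the second inequality, a correct guess of $X^m$ contains a correct guess of $X^{m-1}$. For the first, guess $X_m$ uniformly at random and then apply the best rule for $X^{m-1}$.

## 3. THE POWERS OF NATURE

The game is played as follows.

*Rule* 1. The statistician publishes a deterministic forecaster $F$.

*Rule* 2. Nature, knowing $F$, chooses a law $P$, from which the outcomes are drawn.

*Rule* 3. The statistician's loss after $T$ days is $E_P(C_T)$.

Every forecast is a known function of the past, so this covers a Nature who sees each forecast before she moves. We describe several adversaries and examine whether they are forgetful.

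*Hostile adversary.* Let $i(p)$ be the first index at which $p\in\Delta$ is smallest, and call day $t$ hostile if $X_t=e_{i(f_t)}$. The vector $d(p)=\kappa^{-1/2}\{e_{i(p)}-(1/K,\ldots,1/K)\}$ has length one, so

$$C_T^{1/2}\geqslant\frac1T\sum_{t\leqslant T}\langle d(f_t),X_t-f_t\rangle .$$

A term of this sum equals $\kappa^{-1/2}$ times coordinate $i(f_t)$ of $X_t-f_t$. It is at least $\kappa^{1/2}$ on a hostile day and at least $-\kappa^{1/2}$ on any other. Hence, if all but a fraction $\delta\leqslant\frac12$ of the days are hostile,

$$C_T\geqslant\kappa(1-2\delta)^2. \tag{3}$$

The case $\delta=0$ is Oakes's example. Inequality (3) also shows that the second adversary of §1 wins, although none of her outcomes can be predicted with certainty.

*Noisy adversary.* Suppose that, given $X_{>t}$, no value of $X_t$ has probability above $1-\eta_t$. Multiplying conditional probabilities backwards from day $m$ gives

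$$\alpha_m\leqslant\prod_{t\leqslant m}(1-\eta_t). \tag{4}$$

The assumption holds if the days are independent given some hidden process, and no state has conditional probability above $1-\eta_t$ given that process. The hidden process is arbitrary. Thus the first adversary of §1 is forgetful, as is any such law with $\sum\eta_t=\infty$. If the days are independent and $1-\eta_t$ is the largest probability on day $t$, then (4) is an equality.

*Mixing adversary.* Suppose $P$ has no atoms and its tail field is trivial. For $n\leqslant m$, reverse martingale convergence gives

$$\alpha_m\leqslant E\Big\{\max_wP(X^n=w\mid X_{>m})\Big\}\to\max_wP(X^n=w)\qquad(m\to\infty).$$

The right side tends to zero with $n$, so $P$ is forgetful.

*Stationary adversary.* Suppose $P$ is stationary and ergodic with entropy rate $h>0$. By the ergodic theorem,

$$-\frac1m\log P(X^m\mid X_{>m})=-\frac1m\sum_{t\leqslant m}\log P(X_t\mid X_{>t})\to h .$$

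Hence $\alpha_m\leqslant e^{-mh/2}+P\{P(X^m\mid X_{>m})>e^{-mh/2}\}\to0$.

*Adversary with limited memory.* Suppose $X_{>m}$ depends on $X^m$ only through an internal state with $M_m$ possible values. A guess based on this state takes at most $M_m$ values, so $\alpha_m\leqslant M_m\max_wP(X^m=w)$. Nature is therefore forgetful if the number of bits she retains falls ever further below the min-entropy of her past. An adversary who reads the forecasts need not satisfy this condition, since she can borrow the statistician's memory.

No forecaster can have a better guarantee in terms of the $\alpha_m$ than the one we shall prove.

PROPOSITION 1. *For every deterministic forecaster and every law $P$, there is a law $P'$ with independent days such that $\alpha_m(P')=\alpha_m(P)$ for all $m$, and $E_{P'}(C_T)\geqslant\kappa\,\alpha_T(P)$ for all $T$.*

*Proof.* Let $x$ be the sequence on which every day is hostile. Under $P'$, let $X_t=x_t$ with probability $\alpha_t(P)/\alpha_{t-1}(P)$, and share the remaining probability equally among the other states. By (2), $x_t$ is a most likely state, so equality in (4) gives $\alpha_m(P')=\alpha_m(P)$. With probability $\alpha_T(P)$ the first $T$ outcomes follow $x$, and then $C_T\geqslant\kappa$ by (3). □

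## 4. A NONCONSTRUCTIVE ARGUMENT

Foster & Vohra (1998, §3) observe that a randomised forecaster may make all his draws before play begins. Suppose that he does so, with an independent draw for every possible history, and then publishes the results. We show that a forgetful Nature gains nothing from reading them. The argument applies to any sequential decision rule whose distribution depends only on past outcomes.

Let the rule assign to each finite history $h$ a distribution $\mu_h$ on a set of actions. Draw $a(h)$ from $\mu_h$, independently for all $h$. For a measurable function $g(h,a,x)$ with values in $[-1,1]$, put

$$R_T(g)=\frac1T\sum_{t\leqslant T}\Big[g\{X^{t-1},a(X^{t-1}),X_t\}-\int g(X^{t-1},a,X_t)\,d\mu_{X^{t-1}}(a)\Big].$$

PROPOSITION 2. *Fix a countable family of functions $g$. With probability one the draws are such that, simultaneously for every $g$ in the family and every law $P$,*

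$$\limsup_{T\to\infty}E_P\{R_T(g)^2\}\leqslant4(1+\log K)\,\alpha(P).$$

*Proof.* Fix $g$ and $m<T$. For strings $w$ of length $m$ and $x$ of length $T-m$, let $S(w,x)$ be the sum of the bracketed terms for $m<t\leqslant T$ along the sequence $wx$. These terms are independent and centred, and each lies in an interval of length two. Hoeffding's lemma gives $E(e^{\lambda S})\leqslant e^{\lambda^2T/2}$. Integrating against a normal density in $\lambda$ gives $E[\exp\{S^2/(4T)\}]\leqslant\sqrt2$.

For fixed $x$, different strings $w$ use different draws, so the $K^m$ variables $S(w,x)$ are independent. By Markov's inequality and a union bound over $x$, the inequality

$$\sum_w\{S(w,x)/T\}^2\leqslant4(1+\log K) \tag{5}$$

holds for all $x$ except with probability at most $2^{K^m/2}e^{-T}$. This is summable in $T$. Almost surely, then, for every $g$ and $m$, inequality (5) holds for all $x$ once $T$ is large.

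Fix such draws and take any $P$. Given $X_{>m}$, the conditional mean of $(S/T)^2$ is at most the left side of (5) times $\max_wP(X^m=w\mid X_{>m})$. The first $m$ days change $R_T$ by at most $2m/T$. Hence $\limsup E_P(R_T^2)\leqslant4(1+\log K)\alpha_m(P)$, and we let $m\to\infty$. □

For example, apply this to the scheme of Foster & Vohra, whose forecasts lie in a finite grid. Let the functions $g$ record the use of each grid point and the outcome that follows. The realised score is a uniformly continuous function of the resulting averages. So almost every set of draws gives a deterministic forecaster that retains their $\varepsilon$-calibration under all forgetful laws at once. In the same way, the scheme of Hannan (1957) yields a deterministic rule whose average regret is asymptotically nonpositive in probability under all forgetful laws.

This argument needs an infinite table of random numbers and does not give the right constant. The next section removes both defects.

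## 5. CONSTRUCTING A SELF-CALIBRATING PRIOR

Let $j_0$ be the least integer with $2^{j_0}\geqslant K$. For the first $8^{j_0}$ days, forecast the uniform distribution. Divide the remaining days into consecutive epochs $j=j_0,j_0+1,\ldots$, where epoch $j$ has $8^j$ days. Within epoch $j$ put

$$q=2^j,\qquad n=n_j=2^{\lceil j/2\rceil},\qquad k=\lceil q^{1/(K+1)}\rceil .$$

Let $\mathbb F=\{u_1,\ldots,u_q\}$ be the field with $q$ elements, and identify the states with $K$ distinct elements of $\mathbb F$. The epoch is cut into $q$ consecutive blocks of $q^2$ days. The days of each block are labelled, in a fixed order, by the pairs $(v,v')\in\mathbb F^2$. Write $\bar x_s\in\Delta$ for the average outcome in block $s$.

*The seed.* The first $n$ outcomes of the whole sequence precede the epoch. Call them $w=(w_1,\ldots,w_n)$, and form the polynomial

$$h_w(u)=w_1+w_2u+\cdots+w_nu^{n-1}.$$

*The menus.* Forecasts come from the grid

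$$A=\Big\{\frac{(z_1+1,\ldots,z_K+1)}{k+K}:\ z_i\in\{0,1,\ldots,k\},\ \sum_iz_i=k\Big\},$$

which has at most $(k+1)^{K-1}$ points. Before block $s$ we choose a distribution $\mu_s$ on $A$. Let

$$b_s(p)=\sum_{r\leqslant s}\mu_r(p)(\bar x_r-p),\qquad b_0(p)=0 .$$

Let $\phi(b)=b^2/(2k)$ for $|b|\leqslant k$ and $\phi(b)=|b|-k/2$ otherwise, and apply its derivative to vectors coordinatewise. We take $\mu_s$ to have weights that are multiples of $1/q$ and to satisfy

$$\sum_{p\in A}\mu_s(p)\,\langle\phi'\{b_{s-1}(p)\},x-p\rangle\leqslant\frac{3K}{k}+\frac{2|A|}{q}\qquad(x\in\Delta). \tag{6}$$

The menu for block $s$ is a function $m_s:\mathbb F\to A$ that takes each value $p$ exactly $q\mu_s(p)$ times. All choices are made by a fixed rule, so the menus depend only on outcomes within the epoch.

*The forecast.* On day $(v,v')$ of block $s$, announce

$$m_s\{v+h_w(u_s)\,v'\}. \tag{7}$$

Thus the menu says how often each forecast is used in the block, and the seed says on which days.

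THEOREM 1. *The forecasts (7) are the predictive probabilities of a prior of full support. For fixed $K$, the forecast for day $t$ can be computed in time polynomial in $t$. For every law $P$ and every $T$,*

$$E_P(C_T)\leqslant\kappa\,\alpha_{\lceil T^{1/8}\rceil}(P)+c\,T^{-1/(6K+6)}.$$

*In particular $\limsup E_P(C_T)\leqslant\kappa\,\alpha(P)$, and $C_T\to0$ in probability under every forgetful law.*

The inequality is proved in §6. Here we check the other assertions.

Given $x\in\Delta$, round $kx$ to a vector $z$ of integers with sum $k$, moving each coordinate by at most one. The corresponding grid point $p$ has $\|x-p\|_1\leqslant3K/k$. Since $|\phi'|\leqslant1$, this $p$ makes the inner product in (6) at most $3K/k$. By the minimax theorem, some distribution on $A$ achieves the bound $3K/k$ against all $x$ at once. It is found by a linear programme with rational coefficients of polynomial size. Rounding its weights to multiples of $1/q$ moves each by at most $1/q$. The inner products lie in $[-2,2]$, so (6) follows.

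The remaining operations are polynomial in $q$, and $q^3<8t$ on any day $t$ of the epoch. Every forecast has positive coordinates, so §2 supplies the prior.

## 6. PROOF THAT THE CONSTRUCTION WORKS

There are three steps. The menus would be calibrated if each forecast were spread evenly over its block. The error caused by using particular days has a bounded sum over all slopes in (7). Finally, different seeds seldom select the same slope. Throughout, we fix an epoch and put $\theta=1/(2K+2)$.

The first step is a standard approachability argument (Blackwell, 1956).

LEMMA 1. *For all outcomes and all $s\leqslant q$, we have $\sum_p\|b_s(p)\|_1\leqslant c\,q^{1-2\theta}$.*

*Proof.* Let $\Phi_s$ be the sum of $\phi$ over all coordinates of all the $b_s(p)$. We have $\phi(b+\delta)\leqslant\phi(b)+\phi'(b)\delta+\delta^2/(2k)$ and $\|\bar x_s-p\|^2\leqslant2$. Hence (6) gives

$$\Phi_s-\Phi_{s-1}\leqslant\frac{3K+1}{k}+\frac{2|A|}{q}.$$

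Since $|b|\leqslant\phi(b)+k/2$ and $\Phi_0=0$,

$$\sum_p\|b_s(p)\|_1\leqslant\frac{(3K+1)q}{k}+2|A|+\frac{K|A|k}{2}.$$

Each term is at most $c\,q^{K/(K+1)}=c\,q^{1-2\theta}$. □

For $y,r\in\mathbb F$, let $\bar x_s(y,r)$ be the average outcome on the $q$ days of block $s$ with $v+yv'=r$. Define

$$D_s(y)=\frac1q\sum_{r\in\mathbb F}\|\bar x_s(y,r)-\bar x_s\|^2 .$$

These quantities depend only on the outcomes in the block. The next inequality is the analysis of variance for the orthogonal Latin squares of Bose (1938). Its use for saving random bits goes back to Chor & Goldreich (1989).

LEMMA 2. *For every block, $\sum_yD_s(y)\leqslant\kappa$. If $I$ is an initial segment of the epoch containing exactly $S$ complete blocks, then*

$$\Gamma(I)\leqslant q^2\sum_{s\leqslant S}D_s\{h_w(u_s)\}+c\,q^{3-\theta}. \tag{8}$$

*Proof.* Choose $(v,v')$ uniformly from $\mathbb F^2$, and let $X$ be the outcome on that day of block $s$. The variables $V_y=v+yv'$ are uniform and pairwise independent. Thus the spaces of centred functions of the different $V_y$ are mutually orthogonal. The projection of $X-\bar x_s$ on the $y$th space has squared norm $D_s(y)$. By Bessel's inequality,

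$$\sum_yD_s(y)\leqslant E\|X-\bar x_s\|^2=1-\|\bar x_s\|^2\leqslant\kappa .$$

An incomplete block adds at most $2q^2$ to $\Gamma$, by (1). So for (8) we may suppose that $I$ consists of the first $S$ blocks. Write $y_s=h_w(u_s)$. Then $N_I(p)=q^2\sum_{s\leqslant S}\mu_s(p)$, and

$$B_I(p)=q^2b_S(p)+G(p),\qquad G(p)=q\sum_{s\leqslant S}\ \sum_{r:\,m_s(r)=p}\{\bar x_s(y_s,r)-\bar x_s\}.$$

Since $\|q^2b_S(p)\|\leqslant\sqrt2\,N_I(p)$, Lemma 1 gives

$$\sum_p\frac{\|q^2b_S(p)\|^2}{N_I(p)}\leqslant c\,q^{3-2\theta}.$$

The double sum defining $G(p)$ has $N_I(p)/q$ terms. By the Cauchy–Schwarz inequality,

$$\sum_p\frac{\|G(p)\|^2}{N_I(p)}\leqslant q^2\sum_{s\leqslant S}D_s(y_s)\leqslant q^3 .$$

Expand $\|B_I(p)\|^2$ and apply the Cauchy–Schwarz inequality once more. The cross term is at most $c(q^{3-2\theta}q^3)^{1/2}=c\,q^{3-\theta}$, which proves (8). □

LEMMA 3. *Fix the outcomes in the epoch. Let $\pi$ be a distribution on seeds with $\pi(w)\leqslant a$ for all $w$. For every $S\leqslant q$,*

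$$\sum_w\pi(w)\sum_{s\leqslant S}D_s\{h_w(u_s)\}\leqslant\kappa\,(Sa+2q^{3/4}).$$

*Proof.* Put

$$\lambda_s=\max_y\pi\{w:h_w(u_s)=y\},\qquad o_s=\sum_{w\ne w':\ h_w(u_s)=h_{w'}(u_s)}\pi(w)\pi(w').$$

By Lemma 2, the left side of the claim is at most $\kappa\sum_{s\leqslant S}\lambda_s$. Square the sum that defines $\lambda_s$ and separate its diagonal terms. This gives $\lambda_s^2\leqslant a\lambda_s+o_s$, and hence $\lambda_s\leqslant a+o_s^{1/2}$.

Distinct polynomials of degree less than $n$ agree at fewer than $n$ points, so $\sum_so_s\leqslant n$. Since $n\leqslant(2q)^{1/2}$, we obtain $\sum_so_s^{1/2}\leqslant(qn)^{1/2}\leqslant2q^{3/4}$. □

*Proof of Theorem* 1. Let $I$ be an initial segment of epoch $j$. Condition on $X_{>n_j}$, which fixes the outcomes in the epoch. Apply Lemma 3 with $\pi$ the conditional law of the seed and $a=\max_w\pi(w)$. By definition, $E(a)=\alpha_{n_j}$. As $Sq^2\leqslant|I|$ and $\theta<\frac14$, inequality (8) yields

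$$E\{\Gamma(I)\}\leqslant\kappa\,\alpha_{n_j}|I|+c\,8^{j(1-\theta/3)}. \tag{9}$$

Now split the first $T$ days into the initial period and the epochs, and use (1). The initial period and the epochs with $8^j<T^{3/4}$ contribute at most $cT^{3/4}$. Every other epoch has $n_j\geqslant T^{1/8}$, so (9) holds for it with $\alpha_{\lceil T^{1/8}\rceil}$ in place of $\alpha_{n_j}$. All epochs that have begun satisfy $8^j<8T$, so the last terms in (9) sum to at most $cT^{1-\theta/3}$. Divide by $T$. □

Together with the construction in Proposition 1, this solves the problem of the faulty gauge.

COROLLARY 1. *Let Nature fix a sequence. Let day $t$ be misrecorded independently with probability $\eta_t\leqslant1-1/K$, all wrong states being equally likely, and score the forecasts against the record. Then*

$$\min_F\ \sup\ \limsup_{T\to\infty}E(C_T)=\kappa\prod_{t=1}^\infty(1-\eta_t),$$

*where $F$ ranges over deterministic forecasters and the supremum over Nature's sequences. The forecaster (7) attains the minimum without knowing the $\eta_t$.*

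## 7. ALMOST SURE CALIBRATION

Nature may be unable to hit the right seed on any given occasion and yet, by trying the seeds in turn, hit it infinitely often. The following definition captures this possibility.

DEFINITION (*Guessability*). *A law is guessable if there are fixed strings $w_i$ of length $2^i$ such that, with positive probability, the sequence begins with $w_i$ for infinitely many $i$.*

In this section the states are also labelled by the integers modulo $K$. A recorded sequence is $X_t=x_t+\xi_t$, where $x$ is fixed by Nature and $\xi$ is random noise. The law of $X$ is guessable exactly when that of $\xi$ is.

THEOREM 2. (a) *Suppose that $\sum_i\alpha_{2^i}(P)<\infty$, or that the days are independent and $P$ is not guessable. Then the forecaster (7) has $C_T\to0$ almost surely.*

(b) *If the law of $\xi$ is guessable, then for every deterministic forecaster there is a sequence $x$ for which $\limsup C_T\geqslant3\kappa/4$ with positive probability.*

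*Thus, for noise that is independent from day to day, some deterministic forecaster is almost surely calibrated for every $x$ if and only if the noise is not guessable.*

*Proof.* (a) For each possible seed $w$ of epoch $j$, put

$$Z_j(w)=\frac1q\sum_{s\leqslant q}D_s\{h_w(u_s)\}.$$

By (8), every initial segment of the epoch has $\Gamma\leqslant8^j\{Z_j(X^{n_j})+c2^{-\theta j}\}$. By (1) and the geometric growth of the epochs, it is enough to show that $Z_j(X^{n_j})\to0$ almost surely.

Lemma 3 gives $E\{Z_j(X^{n_j})\}\leqslant\alpha_{n_j}+2^{1-j/4}$. Under the first assumption this is summable, and the conclusion follows.

Under the second assumption, fix $\varepsilon>0$ and let $W_j=\{w:Z_j(w)>\varepsilon\}$. This set depends only on the outcomes in epoch $j$. If it is nonempty, Lemma 3 for the uniform distribution on it gives $\varepsilon<1/|W_j|+2^{1-j/4}$. Hence $|W_j|\leqslant2/\varepsilon$ for all large $j$, whatever the outcomes.

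Let $\beta_j(w)=P(w\in W_j)$. By independence, the probability that $X^{n_j}\in W_j$, given the days before epoch $j$, is $\beta_j(X^{n_j})$. Lévy's conditional Borel–Cantelli lemma (Williams, 1991, §12.15) says that, up to a null set, these events occur infinitely often exactly when $\sum_j\beta_j(X^{n_j})=\infty$. Suppose this divergence has positive probability.

Construct sets $W_j'$ in the same way from an independent copy of the sequence. Given $X$, the events $X^{n_j}\in W_j'$ are independent and have probabilities $\beta_j(X^{n_j})$. They therefore occur infinitely often with positive probability. By Fubini's theorem, this remains true for some fixed value of the copy.

Each length $2^i$ equals $n_j$ for at most two values of $j$. So the fixed sets $W_j'$ contain at most $4/\varepsilon$ strings of each large length $2^i$. Distribute them among finitely many sequences of guesses, each having one string of each length. One of these sequences is right infinitely often with positive probability. This contradicts the assumption that $P$ is not guessable.

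(b) Let the $w_i$ be guesses for $\xi$ as in the definition. There is a residue class modulo four within which they are right infinitely often with positive probability. For $i\geqslant4$ in this class and $2^{i-4}<t\leqslant2^i$, choose $x_t$ recursively so that day $t$ would be hostile if $\xi$ began with $w_i$. Choose the finitely many earlier terms arbitrarily. Whenever $\xi$ does begin with $w_i$, at least fifteen sixteenths of the first $2^i$ days are hostile. By (3), $C_{2^i}\geqslant\kappa(7/8)^2>3\kappa/4$. □

Very little noise is needed if it is spread out. Suppose errors occur independently with probabilities $\eta_t\leqslant1/t$, and let $H(t)=\sum_{s\leqslant t}\eta_s$ be the expected number of errors by day $t$.

COROLLARY 2. *If $H(t)\to\infty$ and $H(2^i)\geqslant4H(i^2)$ for all large $i$, then the forecaster (7) is almost surely calibrated for every $x$. In particular, $H(t)$ may grow like any fixed iterate of the logarithm.*

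*Proof.* For large $r$, consider the indices with $2^r\leqslant H(2^i)<2^{r+1}$. If there are any, let $i_-$ and $i_+$ be the least and the greatest. Then $H(2^{i_-})-H(i_+^2)\geqslant2^{r-1}$. So the interval $(i_+^2,2^{i_-}]$ is free of errors with probability at most $\exp(-2^{r-1})$, which is summable. Almost surely, therefore, $(i^2,2^i]$ contains an error for every large $i$.

It follows that guesses $w_i$ showing no error after day $i^2$ are right only finitely often. Any other guess is right with probability at most $i^{-2}$, and these are also right only finitely often. Thus the noise is not guessable. □

By contrast, suppose $\xi_t$ is equally likely to be $0$ or $1$ on the days $t_r=2^{2^r}$ $(r\geqslant1)$, and is zero on all others. The law is forgetful. However, there are $2^r$ indices with $t_r\leqslant2^i<t_{r+1}$, which is enough to try every pattern of the first $r$ tosses. So the law is guessable, and convergence in probability in Theorem 1 cannot in general be strengthened.

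## 8. THE RATE OF CALIBRATION

The exponent in Theorem 1 is small, but this is not a price of determinism. In this section there are two states, outcomes and forecasts are numbers in $[0,1]$, and the horizon $T$ is known. We use the cumulative absolute error

$$L_T=\sum_p\Big|\sum_{t\leqslant T:\,f_t=p}(X_t-p)\Big| .$$

Let $V_T$ be the minimax value of $E(L_T)$ for randomised forecasters against an adaptive adversary, who sees past forecasts but not the current draw. Noarov (2026) proves that $V_T=T^{\gamma^*+o(1)}$ for a constant $\gamma^*$ with $0.58<\gamma^*<0.61$. He proves also that the value against an oblivious adversary has the same exponent.

THEOREM 3. *For two states and $1\leqslant n<T$, there is a deterministic forecaster such that, for every law $P$,*

$$E_P(L_T)\leqslant22\,nV_T+T^2\alpha_n(P).$$

*If $2\log_2T\leqslant n\leqslant T^{o(1)}$, the minimax value of $E_P(L_T)$ for deterministic forecasters, over the laws with $\alpha_n(P)\leqslant T^{-2}$, is $T^{\gamma^*+o(1)}$.*

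*Proof.* A fair toss on the last day shows that $V_T\geqslant\frac12$. Take a randomised forecaster whose expected error against every adaptive adversary is at most $2V_T$.

On any fixed sequence, the probability that $L_t>8V_T$ for some $t\leqslant T$ is at most $\frac12$. To see this, we use a device of Qiao & Valiant (2021). Let Nature follow the sequence until this first happens. At that moment either the positive or the negative errors total more than $4V_T$ in absolute value. She preserves them by playing only ones, or only zeros, thereafter. A probability above $\frac12$ would thus give an expected error above $2V_T$.

Run this forecaster from day $n+1$, restarting it with fresh coins whenever the error since its last start exceeds $8V_T$. Say that it fails if it restarts at least $2n$ times. On any fixed sequence, failure has probability at most $4^{-n}$. In the absence of failure there are at most $2n$ runs, with total error at most $2n(8V_T+1)\leqslant20nV_T$.

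Now fix an independent realisation of all the coins for each of the $2^n$ values of $X^n$; compare Newman (1991). For a given continuation of length $T-n$, the probability that at least $T$ of these realisations fail is at most $(2^n4^{-n})^T=2^{-nT}$. There are $2^{T-n}$ continuations. Hence some choice of coins has fewer than $T$ failures on every continuation.

This choice defines a deterministic forecaster, who announces $\frac12$ on the first $n$ days. Conditioning on $X_{>n}$ shows that he fails with probability at most $T\alpha_n(P)$. Since $L_T\leqslant T$ always,

$$E_P(L_T)\leqslant n+20nV_T+T^2\alpha_n(P),$$

which gives the first assertion and the upper bound in the second.

For the lower bound, let $n$ fair tosses be followed by any fixed sequence. This law has $\alpha_n=2^{-n}\leqslant T^{-2}$. On the last $T-n$ days, a deterministic forecaster acts as a randomised one facing an oblivious adversary. Some fixed sequence therefore forces expected error $T^{\gamma^*-o(1)}$ on those days, and the first $n$ days can cancel at most $n$ of it. □

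## 9. DISCUSSION

We set out to learn how much of Oakes's objection survives when the forecaster remains a Bayesian and the test remains exact. For finitely many states, what survives is $(1-1/K)\alpha$. To keep the expected score of our prior from vanishing, Nature must produce data from whose later part an arbitrarily long beginning can be recovered with probability bounded away from zero. Uncertainty about tomorrow given the past does not protect a deterministic forecaster. Uncertainty about the past given the future does.

The restriction on Nature is real. An adversary who reads each forecast and contradicts it still wins, even through a slightly faulty gauge. Randomisation remains the remedy when the draws can be kept from her. Also, our prior is designed to be calibrated, and nothing here says that it forecasts well in other respects.

Two questions remain. The forecaster of Theorem 3 is not explicit, and we do not know whether one polynomial-time prior can attain both its exponent and the sharp constant of Theorem 1. Nor do we know whether any prior in ordinary statistical use, with its forecasts rounded deterministically, is calibrated under all forgetful laws.
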